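# Worst-Case Expansions of BTS-Constrained Parallel Greedy Best-First Search Relative to Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting parallel greedy best-first search (GBFS) to the bench transition system (BTS) does not keep its expansions within a constant factor of $N$, the number made by sequential GBFS with worst-case tie-breaking. The known counterexample is quadratic in $N$. We ask how large the loss can be when $k\ge2$ threads take best states from a shared Open list, and the heuristic is zero on goals and positive elsewhere.

When the threads run in lockstep, PUHF, which permanently marks best successors as safe to expand, can expand $\Omega(k2^{(1-1/k)N})$ states. In the same setting, no BTS-constrained algorithm that discovers successors only by expansion exceeds $kN2^{N-1}$. In contrast, the worst case of PUHF2 is exactly $\binom{N+k-3}{k}+k+1$ over all schedules, and $\Theta(kN^2)$ in lockstep. We also show that letting the marks expire restores a bound quadratic in $N$ when thread delays are bounded.

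## 1 Introduction

GBFS (Doran and Michie 1966) is a standard algorithm for satisficing planning, and it is hard to parallelize safely. Threads that simply share an Open list can enter large regions that sequential GBFS never visits.

To prevent this, Kuroiwa and Fukunaga (2020) introduced PUHF. It expands only states of the BTS, that is, states that GBFS expands under at least one tie-breaking policy (Heusner, Keller, and Helmert 2017). PUHF2–4 enforce the same restriction with other tests (Shimoda and Fukunaga 2023).

Let $N$ be the number of expansions of sequential GBFS under its worst tie-breaking policy. Shimoda and Fukunaga (2025) gave instances with $N=t+x+O(1)$ on which all of these variants can expand $tx$ states. They then proposed OBAT, which expands at most $(k+1)N$ states with $k$ threads. More recently, TOP-GBFS obtained a constant-factor bound together with runtimes that are monotone in the number of threads (Tomasz et al. 2026). Slowdowns caused by parallelism have also long been studied in branch-and-bound (Lai and Sahni 1984).

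These results leave open what the BTS constraint itself guarantees. Is the quadratic example the worst one? Is the number of expansions bounded by any function of $N$ and $k$? The size of the BTS gives no such bound, since it can be arbitrarily large for $N=3$. To our knowledge, neither a superquadratic lower bound nor an upper bound in terms of $N$ and $k$ was known for any PUHF variant.

The answer depends sharply on how membership in the BTS is tested. The table gives worst-case expansions for $k\ge2$ and $N\ge4$, in the shared-Open model of Section 2, with $h>0$ on non-goal states.

| Algorithm | Lockstep threads | Arbitrary schedule |
|---|---|---|
| OBAT (known) | at most $(k+1)N$ | at most $(k+1)N$ |
| PUHF2 | exactly $N+(k-1)\left(\binom{N-2}{2}+1\right)$ | exactly $\binom{N+k-3}{k}+k+1$ |
| PUHF | between $k(2^{(1-1/k)(N-3)}-1)$ and $kN2^{N-1}$ | unbounded |
| Unconstrained | unbounded | unbounded |

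For example, with two threads and $N=100$, PUHF can need $2^{34}$ lockstep rounds, while PUHF2 never expands more than 4854 states.

Our contributions are:

1. We show that PUHF can be exponentially worse than worst-case GBFS, even with two lockstep threads and no plateaus, local minima or dead ends. The instances use exponentially many $h$-values, and we prove that this is necessary.
2. We bound the expansions of every black-box BTS-constrained algorithm under bounded delays. In lockstep, the base 2 of this bound cannot be replaced by a smaller constant valid for all $k$.
3. We show that expiring marks give a quadratic bound under bounded delays.
4. We determine the worst case of PUHF2 exactly.

Section 2 fixes the model. Sections 3 and 4 prove the exponential lower and upper bounds. Section 5 introduces expiring marks, and Section 6 analyzes them and PUHF2.

## 2 Preliminaries and Background

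**State Space Topology.** A topology consists of a finite set of states, a successor function $succ$, an initial state $s_{init}$, a set of goal states without successors, and a heuristic $h$. We assume throughout that a goal is reachable, that $h=0$ on goals, and that $h>0$ on all other states.

**Runs of GBFS.** The *frontier* of a set $X$ of states is $F(X)=succ(X)\setminus X$. A *run* is a sequence that starts with $s_{init}$, in which each further state has minimum $h$-value in the frontier of the states before it. Only the last state may be a goal. Every run extends to one that ends in a goal.

We write $N$ for the largest number of states in a run, and assume $N\ge3$. The states of the BTS are exactly those that occur in some run (Heusner, Keller, and Helmert 2017).

**Benches.** The high-water mark $hwm(s)$ is the minimum, over paths from $s$ to a goal, of the largest $h$-value on the path (Wilt and Ruml 2014). Let $level(s)$ be the minimum of $hwm$ over $succ(s)$. Empty minima are $\infty$.

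A non-goal state $s$ is a *progress state* if $level(s)<h(s)$, and then $hwm(s)=h(s)$. Otherwise we call it *ordinary*, and then $hwm(s)=level(s)$. For a progress state $q$:

- $inner(q)$ consists of the states reachable from $q$ by a path of at least one transition whose states after $q$ are ordinary and have $h\le level(q)$.
- $exit(q)$ consists of the progress states and goals with $h=level(q)$ that are successors of $q$ or of a state in $inner(q)$.

**Parallel Executions.** We follow the shared-list scheme of Shimoda and Fukunaga (2025). Initially, Open contains only $s_{init}$. An execution is a sequence of atomic events of two kinds.

- A free thread *takes* the best state of Open, which has minimum $h$-value there, provided that the algorithm accepts it. The state becomes *active*.
- An active state *finishes*. Those of its successors that have not been generated before enter Open, with this state as their *parent*.

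At most $k$ states are active at once. The execution ends when a goal is taken, and its number of expansions is its number of takes. If $X\neq\emptyset$ is the set of finished states, then $F(X)$ consists of Open and the active states.

A take *sees* the states that are active just after it, including the state taken. An execution has *delay at most $\Delta$* if each state is seen by at most $\Delta$ takes.

A *lockstep* execution consists of rounds. In each round, states are taken until $k$ are active, Open is empty, or its best state is rejected. Then all active states finish. Lockstep executions have delay at most $k$.

**Expansion Constraints.** An algorithm is *BTS-constrained* if, on every topology, it takes only states of the BTS. The unconstrained algorithm KPGBFS accepts every state.

PUHF2 accepts the best state $u$ of Open iff $h(u)\le h(v)$ for every active $v$. We call this the *frontier test*.

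A state $u\in succ(s)$ is a *best successor* of $s$ if $h(u)\le h(s)$ and $u$ minimizes $h$ over $succ(s)$. An algorithm has *permanent marks* if it accepts every state that is a best successor of its parent and has a strictly smaller $h$-value than its parent, however long that state has waited in Open. PUHF marks such states as certain when it generates them. This is the only property of PUHF used in our lower bounds.

**Basic Facts.** When proving upper bounds for a given execution, we raise $h(s_{init})$ above all other values, which makes $s_{init}$ a progress state. Since $s_{init}$ is expanded first and only once, this changes no run and no comparison between frontier states. Best successors remain best successors.

For a set $X$ of non-goal states containing $s_{init}$, let
$$L(X)=\min_{x\in X}level(x).$$
The next two lemmas restate parts of the theory of Heusner, Keller, and Helmert (2017; 2018) in the form we need.

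**Lemma 1.** Every $v\in F(X)$ has $hwm(v)\ge L(X)$. If $u$ minimizes $h$ over $F(X)$, then $h(u)\le L(X)$, with equality if $u$ is a progress state or a goal.

*Proof.* If $v\in succ(x)$ with $x\in X$, then $hwm(v)\ge level(x)\ge L(X)$. Some successor of a state in $X$ starts a path to a goal on which $h\le L(X)$. The first state of this path outside $X$ lies in $F(X)$, so $h(u)\le L(X)$. For progress states and goals, $h=hwm$, which gives equality. ∎

In particular, all states after a progress state $q$ in a run have $h\le level(q)<h(q)$.

**Lemma 2.** A run ending in a progress state $q$ extends to a goal-free run $R$ that contains $inner(q)$, has $L(R)=level(q)$, and can be continued by any state of $exit(q)$. Hence $|inner(q)|\le N-2$.

*Proof.* Let $\ell=level(q)$. By Lemma 1, the given run has $L=\ell$. While the frontier contains an ordinary state with $h\le\ell$, append one with least $h$-value. This is legal, because progress states and goals in the frontier have $h=hwm\ge\ell$. It preserves $L=\ell$, because the appended state has $level=hwm\ge\ell$.

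When this stops, the run contains $inner(q)$, by induction along the paths defining that set. All frontier states now have $h\ge\ell$. The run has no goal, and its progress states have $h\ge h(q)>\ell$, so it contains no state of $exit(q)$. Every such state is therefore in the frontier and can be appended. ∎

## 3 Exponential Behavior of PUHF

Call a topology *uniformly descending* if every non-goal state has successors, and they all have the same $h$-value, strictly below its own. In such a topology the runs are exactly the paths from $s_{init}$, so GBFS never backtracks. An algorithm with permanent marks accepts every state.

The following construction makes the threads solve two alternative subproblems one after the other, although each run enters only one of them.

**Theorem 1.** Let $k\ge2$ and $n\ge0$. There is a uniformly descending topology with at most $k$ successors per state on which GBFS expands $N=3n+4$ states under every tie-breaking policy. On it, any algorithm with permanent marks and $k$ lockstep threads uses $2^{n+2}$ rounds and expands $k(2^{n+2}-2)+1$ states, under every tie-breaking policy.

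*Proof.* We define a gadget $G_n$ with a set $I$ of $k$ entry states and a set $T$ of $k-1$ tail states. The heuristic is constant on each of these sets. In $G_0$, every entry has successor set $T$, and $h(I)>h(T)$.

For $n\ge1$, take two copies $G',G''$ of $G_{n-1}$, with entries $I',I''$ and tails $T',T''$. Add new sets $I,T$ and two states $f,y$, with these transitions:

- one state of $I$ leads to $f$, and the other $k-1$ lead to all of $I'$;
- each state of $T'$ leads to $y$;
- $f$ leads to all of $I''$;
- $y$ and each state of $T''$ lead to all of $T$.

Preserving the order within each copy, choose the $h$-values so that
$$I\;>\;f\;>\;G'\;>\;y\;>\;G''\;>\;T .$$
By induction, every path from an entry to a tail has $3n+2$ states.

Suppose that, at the start of a round, the generated states of $G_n$ are exactly its entries, and Open consists of these and some higher states. We claim that each of the next $R_n=2^{n+2}-3$ rounds takes $k$ states of $G_n$, and that Open then consists of $T$ and the same higher states. This is clear for $n=0$. For $n\ge1$, the execution is:

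1. One round takes $I$ and generates $f$ and $I'$.
2. By induction, $R_{n-1}$ rounds replace $I'$ by $T'$, while $f$ waits.
3. One round takes $T'\cup\{f\}$ and generates $y$ and $I''$.
4. By induction, $R_{n-1}$ rounds replace $I''$ by $T''$, while $y$ waits.
5. One round takes $T''\cup\{y\}$ and generates $T$.

The total is $2R_{n-1}+3=R_n$. Tied states are always taken in the same round, so tie-breaking has no effect.

Finally, add $s_{init}$ above $G_n$ with successor set $I$, and let every tail state lead to a goal. This adds two states to every path. It adds three rounds and $k+1$ expansions to the execution. ∎

The heuristic in this example can be perfect: give each transition $s\to s'$ the cost $h(s)-h(s')$. The slowdown comes from $f$ and $y$, which are accepted on the strength of marks received long before.

With FIFO tie-breaking, the base of the exponential can be pushed towards 2.

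**Theorem 2.** For all $k\ge2$ and $N\ge4$, there is a uniformly descending topology, with ordered successor lists, whose longest run has $N$ states and on which any algorithm with permanent marks, FIFO tie-breaking and $k$ lockstep threads expands at least
$$k\left(2^{(1-1/k)(N-3)}-1\right)$$
states.

*Proof.* Put $n=N-3$. We first build an ordered tree whose nodes will correspond to rounds.

*The tree.* The root has rank $n$. A node of rank $r$ has children of ranks $0,\dots,r-1$, in this order, except that a non-root node whose rank is divisible by $k$ is a leaf.

Let $P(n)$ be the size of this tree. Then $P(0)=1$, and $P(r+1)=2P(r)$ unless $r$ is a positive multiple of $k$, in which case $P(r+1)=P(r)+1$. So $M=P(n)\ge2^{(1-1/k)n}$.

Number the nodes $0,\dots,M-1$ in preorder. For $t\ge1$, let $par(t)$ be the parent of $t$, and let $next(t)\le M$ be the first number after the subtree of $t$. For $1\le t<M$, let $c_t$ be the number of nodes $s$ with $next(s)=t$.

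If $t$ has rank 0, then $c_t=0$. If $t$ has rank $r\ge1$, these nodes form the rightmost path of the subtree of its preceding sibling, so $c_t=((r-1)\bmod k)+1$. Thus $c_t\le k$, and both $c_t=0$ and $c_t=k$ imply that $t$ is a leaf.

*The topology.* Let $X_0=\{s_{init}\}$. For $1\le t<M$, create a set $X_t$ of $k-c_t$ states and one further state $y_t$. Let $y_M$ be the goal.

- If $t$ is internal, each state of $X_t$ leads to all states of $X_u$ for all children $u$ of $t$, listed in the order of the children.
- If $t$ is a leaf, each state of $X_t$ leads to $y_t$.
- For $t<M$, $y_t$ leads to $y_{next(t)}$.

Set $h(s_{init})=2M$ and $h(y_t)=2(M-t)$. For $t\ge1$, set $h=2(M-par(t))-1$ on $X_t$. This topology is uniformly descending.

*Its runs.* A solution path passes through sets $X_{t_1},\dots,X_{t_d}$ along a branch of the tree, with ranks $n=r_0>r_1>\dots>r_d$. It then visits $y_{t_d}$ and follows $next$. Before reaching $M$, iterating $next$ from $t_d$ visits exactly the later siblings of $t_1,\dots,t_d$. There are
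$$\sum_{i=1}^d(r_{i-1}-1-r_i)=n-r_d-d$$
of these. The path therefore has $n-r_d+3$ states. The maximum is $n+3=N$, attained at the first child of the root.

*The execution.* We show by induction that round $t$, for $1\le t<M$, takes exactly the $k$ states in $X_t\cup\{y_s:next(s)=t\}$. Round 0 takes $s_{init}$. The invariant is that, before round $t$,
$$\text{Open}=\bigcup_{par(u)<t\le u}X_u\;\cup\;\{y_s: 1\le s<t\le next(s)\}.$$

Consider $y_s$ in Open. If $next(s)=t$, then $s>par(t)$, so $h(y_s)$ is below the value assigned to $X_t$. Otherwise $s$ is a proper ancestor of $t$, and $h(y_s)$ is above that value.

Consider $X_u$ in Open with $u>t$. Then $par(u)$ is a proper ancestor of $t$. So either $X_u$ has a higher value than $X_t$, or $u$ is a later sibling of $t$ and $X_u$ follows $X_t$ in FIFO order. Hence round $t$ takes the claimed states.

The round generates $y_t$, since either $c_t>0$ or $t$ is a leaf with $X_t\ne\emptyset$. If $t$ is internal, then $X_t\neq\emptyset$, and the round also generates the sets of its children. This restores the invariant. The execution thus expands at least $k(M-1)$ states. ∎

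## 4 An Upper Bound for BTS-Constrained Search

We now show that, in lockstep, no other way of certifying BTS membership from explored states can be much worse.

**Definition 1.** An algorithm is *black-box* if it learns the successors of a state only by taking it. Formally, an execution prefix ending with the take of $u$ remains possible on every topology that differs only in the successors of states not taken before $u$.

The PUHF variants are black-box. Throughout this section, fix an execution of a black-box BTS-constrained algorithm.

**Lemma 3.** Every taken non-goal state $u$ is the last state of a run whose other states were all taken before $u$.

*Proof.* Modify the topology by giving every non-goal state not taken before $u$ a goal as its only successor. A goal is still reachable, and the algorithm can still take $u$. So $u$ lies on a run of the modified topology.

A modified state can only be followed in a run by a goal, so no modified state precedes $u$. The part of the run ending at $u$ is therefore a run of the original topology with the required property. ∎

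We call this run a *witness* for $u$. Witnesses remain runs when we raise $h(s_{init})$ as in Section 2.

The next lemma shows that taking a high state, before or after a progress state $q$, requires one of a few fixed states to be active.

**Lemma 4.** For each taken progress state $q$, there is a set $C(q)$ of at most $N-1$ states such that the take of a state $v$ sees a member of $C(q)$ in each of these cases:

1. $v$ is taken no earlier than $q$, and $h(v)\ge h(q)$.
2. $v$ is taken before $q$, and all states taken after $v$, up to and including $q$, have $h<h(v)$.

*Proof.* Extend a witness for $q$ to a run ending in a goal, and let $C(q)$ be its set of non-goal states. Consider the moment just after $v$ is taken. All states in Open then have $h\ge h(v)$.

*Case 1.* The states after $q$ in the run have $h<h(q)$, so none was in the frontier when the run selected $q$. Each is therefore a successor of $q$ or of a state between $q$ and itself in the run. So the run contains a path from $q$ to a goal whose states after $q$ have $h<h(v)$.

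Let $x$ be the first unfinished state on this path. If $x=q$, it is active. Otherwise $x$ has been generated but is too low to be in Open, so it is again active. No goal has been taken yet, so $x\in C(q)$.

*Case 2.* The witness contains a path from $s_{init}$ to $q$. Let $x$ be the first state on this path that is taken after $v$. It is taken no later than $q$, so $h(x)<h(v)$. Thus $x$ is neither taken nor in Open at the moment considered, and has not been generated. Its predecessor on the path has been taken and cannot have finished, so it is active. ∎

**Theorem 3.** A black-box BTS-constrained algorithm expands at most:

1. $kN2^{N-1}$ states in a lockstep execution with $k$ threads;
2. $\Delta N4^{N-1}$ states in an execution with delay at most $\Delta$;
3. $\Delta HN^2$ states in an execution with delay at most $\Delta$, if $h$ takes at most $H$ distinct values.

*Proof.* Let $Q$ be the number of taken progress states. Given a taken ordinary state $u$, repeatedly step back to a predecessor that occurs earlier in its witness, until a progress state $q$ is reached. The states passed on the way follow $q$ in the run, so they have $h\le level(q)$. Hence $u\in inner(q)$, and $q$ was taken. By Lemma 2, the execution expands at most $(N-1)Q+1\le NQ$ states.

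For part 3, progress states have at most $H$ distinct values: raising $h(s_{init})$ adds at most one, and the value 0 does not occur. For each such value, let $q$ be the first progress state taken with that value. By case 1 of Lemma 4, at most $\Delta(N-1)$ states with that value are taken from then on, including $q$. So $Q\le\Delta H(N-1)$.

For parts 1 and 2, divide the takes into consecutive *phases* of at most $D$ takes, so that each state is seen from at most $c$ phases. In lockstep, the rounds give $D=k$ and $c=1$. In general, blocks of $\Delta$ takes give $D=\Delta$ and $c=2$.

Let $\theta_t$ be the largest $h$-value taken in phase $t$. Call the last take of that value in the phase its *peak*.

Arrange the phases in a Cartesian tree (Vuillemin 1980). Its root is the last phase with maximum $\theta$. Its left and right subtrees are built recursively from the earlier and the later phases.

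Suppose that phase $t$ takes a progress state $q$, and let $a$ be a proper ancestor of $t$.

- If $a>t$, then $\theta_a\ge\theta_t\ge h(q)$. Case 1 of Lemma 4 applies to the peak of $a$.
- If $a<t$, then phases $a+1,\dots,t$ all have $\theta<\theta_a$. Case 2 applies to the peak of $a$.

Case 1 also applies to the take of $q$ itself. So every phase on the path from the root to $t$ sees a member of $C(q)$, and this path has at most $c(N-1)$ nodes. A binary tree has fewer than $2^{c(N-1)}$ nodes this close to its root. Therefore $Q\le D2^{c(N-1)}$. ∎

Neither the delay bound nor the BTS constraint can be dropped.

**Proposition 1.** With $k=2$ and $N=4$, the number of expansions is unbounded both for algorithms with permanent marks under arbitrary schedules and for KPGBFS in lockstep.

*Proof.* For the first claim, use the paths $s_{init}\to a_i\to z\to goal$ for $i=1,\dots,m$, with $h$-values $3,2,1,0$. One thread reaches $z$ and stalls, while the other expands all remaining $a_i$.

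The second claim is the kind of pathology identified by Kuroiwa and Fukunaga (2020). Use the path $s_{init}\to a\to a'\to goal$ with values $5,3,2,0$. Give $s_{init}$ another successor $b$ with value 4, and give $b$ a set of $m$ dead-end successors with value 1. GBFS follows the path. KPGBFS takes $a$ and $b$ together, and then takes all $m$ dead ends before $a'$. ∎

## 5 PUHF with Expiring Marks

The examples of Section 3 depend on very old marks, which suggests giving marks a lifetime. For an integer $E\ge0$, the algorithm $\mathrm{PUHF}_E$ maintains a counter *clock* of the takes made so far and applies two rules.

1. When $u$ enters Open, set $expiry(u)=clock+E$ if $u$ is a best successor of its parent. Otherwise set $expiry(u)=0$.
2. Accept the best state $u$ of Open iff $clock<expiry(u)$ or $u$ passes the frontier test.

Thus $\mathrm{PUHF}_0$ is PUHF2.

**Example of Search Behavior.** Suppose that a lockstep round generates, as best successors, the first states of $k$ disjoint dead-end lines. Suppose also that the values on the lines are distinct, decrease along each line, and lie below the rest of Open. PUHF2 then expands one state per round. With $E\ge k$, $\mathrm{PUHF}_E$ advances every unfinished line in each round. Short-lived marks therefore retain the ability to explore several local minima at once.

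## 6 Analysis of State Expansions by $\mathrm{PUHF}_E$ and PUHF2

Fix an execution of $\mathrm{PUHF}_E$. Write $L$ for $L(X)$, where $X$ is the current set of finished states. This value never increases.

For a taken state $u\ne s_{init}$, let its *anchor* $\alpha(u)$ be the nearest progress state among its proper ancestors under parent pointers.

**Lemma 5.** If $u$ is ordinary, then $u\in inner(\alpha(u))$. Otherwise $u\in exit(\alpha(u))$.

*Proof.* We first show $h(u)\le level(\alpha(u))$, by induction on the order of takes. If $u$ passes the frontier test, then $h(u)\le L\le level(\alpha(u))$ by Lemma 1.

Otherwise $u$ is a best successor of its parent $s$. If $s=\alpha(u)$, then $h(u)\le level(s)$, since $u$ minimizes $h$ over $succ(s)$. If $s\neq\alpha(u)$, then $\alpha(s)=\alpha(u)$ and $h(u)\le h(s)\le level(\alpha(u))$.

This proves the claim for ordinary states. Now let $u$ be a progress state or a goal. Ordinary states have $hwm=level$, so $hwm$ does not decrease along the parent chain from the child of $\alpha(u)$ down to $u$. Hence $h(u)=hwm(u)\ge level(\alpha(u))$, and equality follows. ∎

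For a taken progress state $q$, let $w(q)$ count $q$ and the taken ordinary states with anchor $q$. The execution has $1+\sum_q w(q)$ expansions. Put
$$W(s_{init})=w(s_{init}),\qquad W(q)=w(q)+W(\alpha(q)).$$

**Lemma 6.** $\mathrm{PUHF}_E$ is BTS-constrained. Every taken progress state $q$ has $W(q)\le N-1$, and $W(q)\le N-2$ if $level(q)>0$.

*Proof.* By Lemma 5, we can apply Lemma 2 successively along the chain of anchors from $s_{init}$ to $q$. This gives a goal-free run that contains all states counted by $W(q)$, has $L=level(q)$, and can be continued by any state of $exit(q)$. So every taken state lies on a run.

At least one more state is needed to end this run. If $level(q)>0$, its frontier has no goal by Lemma 1, so at least two more are needed. ∎

In particular, the path $p$ obtained by following parent pointers from the taken goal has $|p|\le N$ states.

**Theorem 4.** In an execution with $k$ threads and delay at most $\Delta$, $\mathrm{PUHF}_E$ expands at most
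$$|p|\bigl(\Delta+\max\{E,kN\}\bigr)\;\le\;N\bigl(\Delta+\max\{E,kN\}\bigr)$$
states.

*Proof.* After any take, the first unfinished state of $p$ is either active or in Open. At most $\Delta|p|$ takes see a state of $p$. It remains to bound the number of takes made while a given state $u\ne s_{init}$ of $p$ waits in Open.

If $u$ is accepted by its mark, there are fewer than $E$. Otherwise $u$ passes the frontier test, so $h(u)\le L$ when it is taken.

Let $v$ be the last state taken before $u$ with $h(v)>h(u)$. It exists because $s_{init}$ qualifies. Let $A$ be the set of at most $k$ states seen by the take of $v$, and let $Z$ be the set of states taken strictly between $v$ and $u$.

Just after $v$ is taken, Open contains only states above $h(u)$. So $u$ and all states of $Z$ enter Open later. Consequently, $Z$ includes every state taken while $u$ waits, and each state of $Z$ has its parent in $A\cup Z$.

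A progress state in $Z$ has level below $h(u)$, so it is still unfinished when $u$ is taken. Thus $Z$ contains at most $k$ progress states, and none is the parent of a state in $Z$.

The anchor of each ordinary state in $Z$ is therefore a progress state of $A$ or the anchor of an ordinary state of $A$. This leaves at most $k$ anchors. By Lemmas 2, 5 and 6, $|Z|\le k+k(N-2)\le kN$. ∎

For PUHF2 we can remove the delay assumption and obtain exact values. We need a counting lemma, which uses the recursion familiar from register allocation for expression trees (Sethi and Ullman 1970).

**Lemma 7.** Let each node of a rooted tree carry a positive integer weight and a nonempty interval of integers. Suppose that:

- every path from the root has weight at most $r$;
- each child's interval begins immediately after its parent's interval ends;
- no integer lies in more than $k$ intervals.

Then the total weight is at most $\binom{k+r-1}{k}$.

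*Proof.* Use induction on the height. The intervals of any subtree have an interval as their union. For the children of the root, these unions begin at the same integer, so they are nested, and there are at most $k$ of them.

Order these subtrees from longest union to shortest. Each integer covered by the $i$-th is also covered by the previous $i-1$. So it lies in at most $k-i+1$ intervals of the $i$-th. If the root has weight $w\ge1$, the total weight is at most
$$w+\sum_{j=1}^{k}\binom{j+r-w-1}{j}=w-1+\binom{k+r-w}{k}\le\binom{k+r-1}{k}.$$
The last step holds because $\binom{k+x}{k}$ is a strictly increasing integer function of $x\ge0$. ∎

**Theorem 5.** Let $k\ge1$ and $N\ge3$. Over all topologies whose longest run has $N$ states, and all tie-breaking policies, the maximum number of states expanded by PUHF2 with $k$ threads is exactly:

1. $\binom{N+k-3}{k}+k+1$ over all schedules;
2. $N+(k-1)\left(\binom{N-2}{2}+1\right)$ in lockstep.

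*Proof.* We organize the taken progress states into a tree, derive both upper bounds from it, and then give matching instances.

*The tree.* Let $B_0=\{s_{init}\}$. Partition the other taken progress states by $h$-value into *batches* $B_1,\dots,B_m$, with values $\eta_1>\dots>\eta_m>0$. Since $N\ge3$, we have $level(s_{init})>0$. The anchor of the goal has level 0, so $m\ge1$.

Let $\tau_j$ be the moment just after the last take in $B_j$. By Lemma 1, for $j\ge1$, the members of $B_j$ are taken while $L=\eta_j$. Hence $\tau_0<\dots<\tau_m$. Finishing a member of $B_j$ makes $L<\eta_j$, so all members of $B_j$ are active at $\tau_j$.

For $j\ge1$, choose among the anchors of members of $B_j$ a state $\pi_j$ with minimum $W$. By Lemma 5, $level(\pi_j)=\eta_j$. It follows that the $\pi_j$ are distinct, that $\pi_j$ belongs to a batch before $B_j$, and that $\pi_j$ is unfinished at $\tau_{j-1}$.

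Make the members of $B_j$ the children of $\pi_j$, and weight the nodes by $w$. By induction and the choice of $\pi_j$, the tree path from the root to $q$ has weight at most $W(q)$.

Give a node $q\in B_i$ the interval $[i,j-1]$ if $q=\pi_j$, and $[i,i]$ if it is a leaf. A node is active at $\tau_t$ for each $t$ in its interval. So the interval conditions of Lemma 7 hold.

*Upper bound for all schedules.* A node of level 0 has a goal as a successor. Once it finishes, the next take ends the execution. Such nodes are therefore leaves of weight 1 that are all active at $\tau_m$, so there are at most $k$ of them.

Delete these nodes. By Lemma 6, Lemma 7 applies to the remaining tree with $r=N-2$, so its weight is at most $\binom{N+k-3}{k}$. Adding the deleted nodes and the goal gives the bound in part 1.

*Upper bound in lockstep.* Each batch lies within one round. Different batches lie in different rounds, because $L$ changes only when states finish. Hence $\pi_{j+1}\in B_j$, and all nodes of level 0 lie in $B_m$. The round after $B_m$ begins by taking a goal, so all members of $B_m$ have weight 1.

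The tree path $\pi_1,\dots,\pi_m,\alpha(goal)$ has weight at most $N-1$. Each batch $B_j$ with $j\ge1$ has at most $k-1$ members off this path. For $j<m$, each of these has positive level and $j$ proper ancestors in the tree, so its weight is at most $N-2-j$. The number of expansions is thus at most
$$1+(N-1)+(k-1)\Bigl(1+\sum_{j=1}^{N-3}(N-2-j)\Bigr),$$
which is the expression in part 2.

*Lower bound for all schedules.* Build a tree whose root $s_{init}$ has type $k$. A node of type $j$ at depth less than $N-3$ has children of types $1,\dots,j$, in this order. The nodes correspond to nonincreasing sequences over $\{1,\dots,k\}$ of length at most $N-3$, so there are $M=\binom{N+k-3}{k}$ of them.

Give each leaf $k$ new successors, each leading to the goal. Number the tree nodes $1,\dots,M$ in preorder. Give the root the value $M+1$, and the successors of node $t$ the value $M+1-t$. The topology is uniformly descending, and every solution path has $N$ states.

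Let the tree nodes finish in preorder. Whenever an internal node finishes, take all of its children. They are the lowest states of the frontier, so PUHF2 accepts them. After a leaf other than node $M$ finishes, let the next node finish before any further take.

Enough threads are available for this schedule. Suppose that the types on the path to the finishing node are $k=j_0\ge\dots\ge j_d$. The remaining active states are the later siblings of the nodes on this path. There are $\sum_i(j_{i-1}-j_i)=k-j_d$ of them, which leaves $j_d$ threads for the $j_d$ children.

After node $M$ finishes, take its $k$ successors, finish them, and take the goal. This gives $M+k+1$ expansions.

*Lower bound in lockstep.* We use a $k$-way version of the example of Shimoda and Fukunaga (2025). Let $v_0=s_{init}$ have value $2N$. For $1\le i\le N-2$, the successors of $v_{i-1}$ are $v_i$ and a set $U_i$ of $k-1$ further states, all with value $2(N-i)$. The states in $\{v_{N-2}\}\cup U_{N-2}$ lead to the goal.

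For $i\le N-3$, each $u\in U_i$ leads to its own state $e_u$ with value $2(N-i)-1$, and $e_u$ leads to the goal. In addition, $u$ leads into its own dead-end line of $N-3-i$ states with values in $(0,1)$.

A run through such a $u$ reaches the goal after a total of $i+1+(N-3-i)+2=N$ states. Every other run ending in the goal also has $N$ states.

In lockstep, PUHF2 takes $\{v_i\}\cup U_i$ in one round, exhausts their lines, and then proceeds to $i+1$. It therefore expands every state except the $e_u$. Their number is
$$N+(k-1)\Bigl(N-2+\binom{N-3}{2}\Bigr)=N+(k-1)\Bigl(\binom{N-2}{2}+1\Bigr).\qquad∎$$

By Theorem 4 with $E=0$, growth of order $N^k$ for fixed $k\ge3$ requires delays of order at least $N^{k-1}$. Under bounded delays, PUHF2 is quadratic in $N$ for every fixed $k$.

## 7 Conclusion

In the shared-Open model, with a heuristic that is positive on non-goal states, the BTS constraint does carry a quantitative guarantee. For black-box algorithms under bounded delays, that guarantee is exponential in the worst-case sequential effort, and PUHF's permanent marks exhibit exponential behavior already with two lockstep threads. PUHF2 is polynomial for each fixed number of threads under every schedule, with degree exactly $k$. Expiring marks allow several local minima to be explored at once while keeping a quadratic bound under bounded delays.

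These are worst-case results. By Theorem 3, exponential behavior under bounded delays needs exponentially many $h$-values, so it is mainly a concern for real-valued or cost-sensitive heuristics. We have not evaluated $\mathrm{PUHF}_E$ experimentally, and we have not analyzed PUHF3 and PUHF4 beyond the general bound. For fixed $k$, the exact base of PUHF's lockstep worst case remains open between $2^{1-1/k}$ and $2$.
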